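# The Latency Price of Slashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Slashing is meant to make double-spending expensive. Budish, Lewis-Pye and Roughgarden proved that it can, using a protocol with three stages of voting where Tendermint has two. Is the third stage necessary? How much slashable stake does each stage buy?

We answer these questions exactly for deterministic, signature-based protocols in which $n$ validators with equal deposits decide one ledger entry. Protocols must be live in partial synchrony against $f<n/3$ faults and must never slash an honest validator. An attack produces two conflicting certificates of finality, one of which may reach the validators only after the cooldown period.

- Let $n=3f+1$ with $f\ge2$, and consider protocols that keep their speed when $f$ validators are silent. With two stages of voting, $f+2$ validators can attack and lose at most **two** deposits, however large $n$ is. With three stages, every attack by at most $2f$ validators can be made to cost $f+1$ deposits.
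- For every number of stages, adversary size, and number $p\le f$ of silent validators that the protocol must absorb without slowing down, we determine the largest loss that can be guaranteed. One family of protocols attains all the bounds, and it extends to blockchains with changing validator sets.
- If only attacks in which honest validators themselves disagree are counted, two stages are as good as three. Against large adversaries that fall short of a quorum, protecting a victim who does not report in time costs exactly one stage.

## 1 Introduction

### 1.1 The Speed of Finality and the Cost of Reversing It

Two numbers are commonly quoted for a proof-of-stake protocol: the time it takes to finalize a transaction, and the stake an attacker must forfeit to finalize a conflicting one.

The first is well understood. After a leader's proposal, two stages of voting suffice with $n\ge 3f+1$ validators [2, 4]. One stage suffices if and only if also $n\ge5f-1$ [1, 10].

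The second was put on a formal footing by Budish, Lewis-Pye and Roughgarden [3]. They assume that validators can always communicate within a long time $\Delta^*$, perhaps a week, while finality normally takes time proportional to a short delay $\Delta$. Their protocol PosT confiscates a third of the stake after any attack by an adversary holding less than two thirds.

PosT has three stages of voting, and its authors show that the two stages of standard Tendermint would not do. Their example concerns one protocol. It leaves open whether a better view change, or a better slashing rule, would remove the third stage.

### 1.2 Open vs. Hidden Forks

A merchant, light client or bridge accepts a payment on seeing a certificate, which is typically a quorum of last-stage votes. Call the creation of two conflicting certificates a *fork*.

In an *open* fork, honest validators confirm conflicting transactions. They can compare their certificates and slash those responsible. But an attacker need not show both certificates to validators. It can collect a few honest last-stage votes, add its own in private, and hand the result to a victim who is cut off or does not report. The validators must then decide whose deposits to return without knowing that this certificate exists.

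Such *hidden* forks are the reason for PosT's third stage. We ask how expensive they can be made with fewer stages.

### 1.3 Overview of Results

We say that a protocol has $r$ stages if a transaction given to an honest leader is confirmed within $r+1$ message delays, provided the network is synchronous and $p$ other validators are silent. This restricts only the running time. Messages, view changes and slashing rules are arbitrary.

**The exact cost of an attack.** For $n\ge 3f+1$ and $0\le p\le f$, put

$$q=n-f,\qquad \kappa=n-2f,\qquad \sigma=n-f-p,\qquad \tau=\lceil q/2\rceil-p+1 .$$

An adversary controlling $a$ validators has five attacks.

| Row | Available when | Deposits lost, at most |
|---|---|---|
| 1 | $a\ge\kappa$ | $\kappa$ |
| 2 | $a\ge q$ | $0$ |
| 3 | $r\le2$ and $a\ge\sigma+1$ | $\tau$ |
| 4 | $r=1$ and $a\ge\tau$ | $1$ |
| 5 | $r=1$ and $a\ge\sigma$ | $0$ |

Let $c(r,a)$ be the smallest entry among the available rows, or $\infty$ if none is available. Theorem 4.1 shows that these attacks work against every protocol in our model. Theorem 5.1 gives a protocol against which nothing is cheaper. Rows 1 and 2 are known [8, 15]. Our contributions are rows 3–5 and the completeness of the list.

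**Two stages buy two deposits.** For $n=3f+1$ and $p=f\ge2$, the values of $c(r,a)$ are as follows.

| | $2\le a\le f$ | $a=f+1$ | $f+2\le a\le 2f$ | $a>2f$ |
|---|---|---|---|---|
| One stage | $1$ | $0$ | $0$ | $0$ |
| Two stages | $\infty$ | $f+1$ | $\mathbf 2$ | $0$ |
| Three or more | $\infty$ | $f+1$ | $f+1$ | $0$ |

With 1000 validators, a coalition of 335 can be made to pay 334 deposits by a three-stage protocol. No two-stage protocol can guarantee that it pays more than two.

The attack arranges a tie. The leader proposes two transactions, and the validators who remain connected are evenly divided between them. They must confirm one. With the help of a single double voter, the other has meanwhile gathered a quorum of first-stage votes in front of some isolated honest validators, who cast second-stage votes for it. The coalition completes that certificate in private. In public, all but two of its members behave honestly.

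**A silent victim costs one stage.** For open forks, the best guarantee is $\min\{\kappa,\tau\}$ with one stage and $\kappa$ with more (Theorem 5.2, for $f\ge2$). So for $\sigma<a<q$ and $r\ge2$, the cost of an arbitrary fork with $r$ stages equals the cost of an open fork with $r-1$ stages.

### 1.4 Discussion

**High participation can replace the third stage.** Let $n=3f+1$ be large and let $p=\pi n$. Two stages guarantee the loss of a third of the stake against adversaries up to a fraction $2/3-\pi$. Between that fraction and $2/3$, they guarantee $1/3-\pi$. For example, a protocol can finalize in two stages whenever the leader is honest and 97% of validators respond promptly. It still slashes about 30% of the stake after any attack by less than two thirds.

**Interpretation in terms of EAAC.** A protocol is called EAAC in [3] if attackers lose something and honest players lose nothing. In that qualitative sense, two stages suffice for all $a<q$. In the setting of the second table, however, the attacker keeps a $1-O(1/n)$ fraction of its stake. The third stage is what makes the loss proportional to the stake.

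**Scope.** The attacks in rows 3–5 need a victim whose certificate does not reach the validators before the attackers withdraw. Certificates are sets of messages, and their validity does not depend on when they are received, as in [3, 11]. We do not treat randomization, trusted hardware or external checkpoints.

### 1.5 Further related work

#### 1.5.1 Accountability and recovery

Sheng et al. [14] count the culprits that can be identified once conflicting outputs have been observed. Lewis-Pye and Roughgarden [11] study recovery after conflicting certificates reach honest validators. For particular one-stage protocols, BlueBottle [16] and Orcaella [9] extract $f+1$ culprits from conflicting decisions. These results correspond to our open forks.

Producing a conflicting certificate after withdrawal is the posterior corruption attack, which Tas et al. [15] analyze for adversaries holding a quorum. Withholding last-stage votes is the attack on Tendermint in [3]. Chung and Liu-Zhang [6] study the different question of how validators can coordinate an equivocation without risk.

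Apart from [3], the closest work is Orcaella, by Kokoris-Kogias and Sonnino [9]. They also consider certificates held only by offline clients, and they use plurality counting and an extra round of witnesses. Their question is how many faults a client's confirmation can survive in the recovery that follows a fork alarm. Their recovery bound concerns one round of post-votes added to a base protocol, and it takes the number of exposed validators as a parameter. We determine that number, optimized over all protocols of a given latency, when no alarm need sound.

#### 1.5.2 Fast consensus

Counting first-stage votes during a view change goes back to Martin and Alvisi [13]. Kuznetsov, Tonkikh and Zhang [10] and Abraham et al. [1] sharpened it by excluding an equivocating leader. We use both ideas, and our tie execution descends from their lower bounds. Their threshold is one point of our characterization: $c(1,f)=\infty$ exactly when $n\ge3f+2p-1$. What is new is that the obstruction to one-stage *consistency* reappears as an obstruction to two-stage *slashing*.

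The use of larger quorums against larger adversaries comes from flexible BFT [12].

## 2 The model

We use a single-decision version of the model of [3]. Section 8.6 returns to blockchains. Fix $f\ge1$, $n\ge3f+1$, $0\le p\le f$, $r\ge1$ and $a<n$. Note that $2\le\tau\le\sigma\le q$ and $\kappa\le\sigma$.

**Validators.** There are $n$ validators, each with one deposit and one signing key. Honest validators are always active and follow a deterministic program. A fixed, unknown set of Byzantine validators pool their keys and information and act arbitrarily. Signatures are ideal.

An environment hands *transactions*, which it signs, to validators at times of its choosing. There are at least two possible transactions, $x_0$ and $x_1$.

**Messages.** Time runs in slots $0,1,2,\dots$, and we normalize $\Delta=1$. Every message is sent to everyone, including its sender. A message sent at $t$ reaches each validator in the interval $[t+1,\max\{t,\mathrm{GST}\}+1]$, where GST is unknown. The protocol is given a parameter $\Delta^*\ge1$. An execution is *timely* if no delay exceeds $\Delta^*$.

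Messages may contain other messages, and containment is transitive. A set is *closed* if it includes everything contained in its members. A validator *holds* the closure of what it has received. We write $\mathcal M^*$ for the closure of everything sent or handed out in an execution.

**Certificates.** A protocol has a confirmation rule $\mathcal C$, which maps each finite set $M$ of messages to $\bot$ or to a transaction occurring in $M$. If $\mathcal C(M)=x$, then $M$ is a *certificate* for $x$. A validator *confirms* at the first slot at which the set it holds is a certificate, and it confirms that certificate's transaction.

We impose two requirements.

- **Liveness.** There is a $T$, independent of $\Delta^*$, with the following property. If at most $f$ validators are Byzantine and an honest validator is handed a transaction at $t$, then all honest validators confirm by $\max\{t,\mathrm{GST}\}+T$.
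- **$r$ stages.** There is a validator $L$ with the following property. For a transaction $x$ and a set $P\not\ni L$ of $p$ validators, let $G(x,P)$ be the execution in which $\mathrm{GST}=0$, the members of $P$ send nothing, all others are honest, and the environment only hands $x$ to $L$ at slot 0. In every $G(x,P)$, all honest validators confirm by slot $r+1$.

In particular, $x$ and the messages of $G(x,P)$ from slots $0,\dots,r$ yield a certificate for $x$.

## 3 The cost of an attack

An honest validator *settles* a deposit by either *slashing* or *releasing* it, once and irrevocably. In timely executions with at most $a$ Byzantine validators, we require the following.

- **No collateral damage.** No honest validator slashes an honest validator's deposit.
- **Liquidity.** An honest validator that confirms at $t$ settles all deposits by $t+\Gamma$. The cooldown $\Gamma$ is finite and may depend on $\Delta^*$.

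An *$r$-stage protocol* is one that meets all four requirements.

**Definition 3.1.** An execution has a *fork* if $\mathcal M^*$ includes certificates for two different transactions. The fork is *open* if two honest validators confirm different transactions.

The *cost* of an execution is the number of deposits that every honest validator slashes. The *attack cost* of a protocol is the least cost, over all $\Delta^*$, of a timely execution with a fork and at most $a$ Byzantine validators. It is $\infty$ if there is no such execution. The *open attack cost* is defined in the same way using open forks.

As in [3], an attacker has escaped once one honest validator releases its deposit. Section 8.5 shows that the optimal costs are unchanged if honest validators must settle identically. We do not require consistency separately, since it is the case of infinite attack cost.

## 4 Impossibility results

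**Theorem 4.1 (Limits on Slashing with $r$ Stages).** *Every $r$-stage protocol has attack cost at most $c(r,a)$.*

**Corollary 4.2.** *Let $n=3f+1$, $p=f\ge2$ and $a\ge f+2$. Every two-stage protocol has attack cost at most 2, whatever its cooldown.*

The corollary is row 3 with $\sigma=f+1$ and $\tau=2$. Theorem 4.1 is proved in Section 7.

## 5 Optimal slashing guarantees: a possibility result

**Theorem 5.1 (Optimal Slashing with $r$ Stages).** *There is an $r$-stage protocol, Tally, that does not depend on $a$ and has attack cost $c(r,a)$ for every $a$. It has $T=7f+14$ and $\Gamma=2\Delta^*$. A variant with $\Gamma=3n\Delta^*$ also ensures that all honest validators settle identically in timely executions.*

**Theorem 5.2 (Open Forks).** *Let $f\ge2$. Put $\mu_1=\min\{\kappa,\tau\}$, and $\mu_r=\kappa$ for $r\ge2$. If $\mu_r\le a<q$, then the largest open attack cost of an $r$-stage protocol is $\mu_r$, and Tally attains it.*

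For $r\ge2$ and $\sigma<a<q$ we have $c(r,a)=\mu_{r-1}$, which is the one-stage shift described in Section 1.3. The proofs are in Sections 8 and 9.

## 6 Overview of the Tally protocol

Tally proceeds in views with rotating leaders. When a view times out, each validator reports how far it got. As in Simplex [5], a proposal must account for every earlier view, here by exhibiting $q$ reports from it.

**Locks, then plurality.** If one of the $q$ reports shows a quorum of first-stage votes, that transaction is carried forward, as in PBFT [4]. Otherwise the most frequently reported transaction is carried forward. For $r\ge2$, this second rule is not needed for consistency against $f$ faults. Its purpose is to force attackers to lie in public if they want to abandon a transaction that might have a hidden certificate.

**Losing one stage.** If $a<q$, every certificate has an honest signer. That signer has seen the votes of the preceding stage, so those votes will reach everyone before any deposit is released. The analysis counts how many validators can be convicted from the preceding stage alone.

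## 7 Impossibility results: the proof of Theorem 4.1

Fix an $r$-stage protocol and take $\Delta^*\ge T+3$. In the executions constructed below, no delay exceeds $T+3$, so all are timely.

### 7.1 Alibis

**Lemma 7.1.** *Let $E$ be a timely execution with Byzantine set $S$, and let $B\supseteq S$ with $|B|\le a$. Suppose that:*

1. *some validator $u\notin B$ confirms in $E$;*
2. *the messages of $E$ include a certificate for a transaction $y$;*
3. *a finite set $N$ of messages can be computed from the keys of $B$, the messages sent in $E$, and transactions, and $N$ together with the messages of $E$ yields a certificate for some $x\ne y$.*

*Then the attack cost is at most $|S|$.*

*Proof.* In $E$, validator $u$ eventually settles all deposits, and it slashes only members of $S$. Choose a slot by which $u$ has done so, all messages of $E$ used in (2) and (3) have appeared, and $B$ has received those it needs.

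Now let $B$ be the Byzantine set, and have everyone act as in $E$ through that slot. Afterwards the environment hands $B$ any transactions it needs, $B$ sends $N$, and the execution continues in any timely way. This execution has a fork, and the honest validator $u$ has released every deposit outside $S$. ∎

### 7.2 Rows 3 and 4

**The intuition.** We build an execution in which $q$ validators cannot tell which of two transactions is about to be confirmed. Whichever they choose, the other can be completed in secret. With one stage, only the leader has to misbehave in public. With two stages, up to $\tau-1$ others must join it.

**The formal proof.** Partition the validators other than $L$ into sets $W,A_0,A_1$ with

$$|W|=f-1,\qquad |A_0|=\lfloor q/2\rfloor,\qquad |A_1|=\lceil q/2\rceil,$$

and put $A=A_0\cup A_1$. Since $\lfloor q/2\rfloor\ge f\ge p$, we can choose $P_i\subseteq A_{1-i}$ of size $p$ for $i=0,1$. Put $D_i=A_{1-i}\setminus P_i$, so that $|D_i|\le\tau-1$.

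Let $G_i=G(x_i,P_i)$. For $j\notin P_i$, let $m^i_j(t)$ be the messages that $j$ sends at slot $t$ in $G_i$. An honest $j\ne L$ that is handed nothing at slot 0 always sends the same messages at that slot, and we call them $m_j(0)$.

**Execution $E_0$ (the tie).** The Byzantine set is $\{L\}\cup W$, and $\mathrm{GST}=1$. The environment hands $x_0$ and $x_1$ to $L$ at slot 0, and $x_0$ to a member of $A$ at slot 2.

At slot 0, $L$ sends both $m_L^0(0)$ and $m_L^1(0)$, and every other $j$ sends $m_j(0)$. The Byzantine validators send nothing further. At slot 1, each member of $A_i$ receives exactly what it receives at slot 1 in $G_i$. The remaining slot-0 messages arrive at slot 2, and all later messages take one slot.

Each $j\in A_i$ therefore sends $m_j^i(1)$ at slot 1. There are $f$ Byzantine validators, so every member of $A$ confirms by $t^*=T+2$. Let $y$ be a transaction confirmed by one of them, and **fix $i$ with $x_i\neq y$**.

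**Execution $E_1$.** Only $L$ is Byzantine, and $\mathrm{GST}=t^*$. The environment and $L$ act as in $E_0$. Deliveries are as follows.

- Through slot $t^*$, members of $A$ receive exactly what they receive in $E_0$.
- At slot 1, members of $W$ receive exactly what they receive in $G_i$.
- $L$ receives every message after one slot.
- All other deliveries of messages sent by $t^*$ occur at $t^*+1$.

This schedule is feasible. In $E_0$, the members of $W$ send only their honest slot-0 messages. By induction on time, the members of $A$ therefore act as in $E_0$ through $t^*$, and they confirm the same transactions. In addition, each $j\in W$ now sends $m_j^i(1)$.

**Execution $E_2$.** The Byzantine set is $\{L\}\cup D_i$. We make two changes to $E_1$.

- At slot 1, each $j\in\{L\}\cup D_i$ sends $m_j^i(1)$ in addition to its messages in $E_1$. It can compute these because $L$ holds all slot-0 messages.
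- At slot 2, members of $W$ receive exactly what they receive in $G_i$.

The second change is feasible because the senders in $G_i$ are $A_i\cup W\cup\{L\}\cup D_i$, and all of them have now sent their slot-1 messages of $G_i$. Hence each $j\in W$ sends $m^i_j(2)$. No new message reaches $A$ before $t^*+1$, so the honest members of $A$ still confirm as in $E_0$.

**Analysis of row 4.** Let $r=1$ and $a\ge\tau$. Apply Lemma 7.1 to $E_1$ with $S=\{L\}$, $B=\{L\}\cup D_i$ and $u\in A_i$. The certificate for $y$ from $E_0$ is present.

Every message of $G_i$ from slots 0 and 1 is sent in $E_1$, except possibly $m_j^i(1)$ for $j\in B$. The coalition can compute these from its keys and the slot-0 messages. They complete a certificate for $x_i$, so the attack cost is at most 1.

**Analysis of row 3.** Let $r\le2$ and $a\ge\sigma+1$. If $p=0$, then $a>q$, and row 2 (proved below) gives the bound. So let $p\ge1$. Apply Lemma 7.1 to $E_2$ with

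$$S=\{L\}\cup D_i,\qquad B=S\cup A_i,\qquad u\in P_i .$$

Here $|S|\le\tau$ and $|B|=1+q-p=\sigma+1$. The certificate for $y$ is again present.

Every message of $G_i$ from slots 0, 1 and 2 is sent in $E_2$, except possibly $m_j^i(2)$ for $j\in B$. The coalition can compute these from its keys, $x_i$, and the messages of slots 0 and 1. They complete a certificate for $x_i$, so the attack cost is at most $\tau$.

### 7.3 The remaining rows

**Row 1** (after [8]). Partition the validators into $X,Y,Z$ of sizes $f,\kappa,f$. If $Z$ is silent, $\mathrm{GST}=0$, and only $x_0$ is handed out, to a member of $X$ at slot 0, then $X$ confirms $x_0$ by slot $T$. Symmetrically, if $X$ is silent, then $Z$ can be made to confirm $x_1$ by slot $T$.

Let $Y$ be Byzantine and play its part in both executions at once. Delay the messages of each execution to the other honest group until $T+1$. The result is an open fork, and only $Y$ can be slashed.

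**Row 2** (after [15]). Let $|B|=q$ and $u\notin B$. Let $E$ be the execution with $\mathrm{GST}=0$ in which everyone is honest and only $x_1$ is handed out, to $u$. Then $u$ confirms $x_1$.

Given $x_0$, the set $B$ can simulate an execution in which the other $f$ validators are silent and $x_0$ is the only transaction. By liveness, this yields a certificate for $x_0$. Lemma 7.1 applies with $S=\emptyset$.

**Row 5.** If $p=0$, this is row 2. Otherwise partition the validators into $H,P,B$ of sizes $f,p,\sigma$, with $L\in H$, and pick $u\in P$.

In execution $E$, everyone is honest and $\mathrm{GST}=T+1$. The environment hands $x_0$ to $L$ at slot 0, and $x_1$ to $u$ at slot 1. Messages within $P\cup B$ take one slot. At slot 1, members of $H$ receive exactly what they receive in $G(x_0,P)$. All other deliveries of messages sent by $T+1$ occur at $T+2$.

Through slot $T+1$, the members of $P\cup B$ cannot distinguish $E$ from an execution with $\mathrm{GST}=0$ in which $H$ is silent and $x_1$ is the only transaction. So $u$ confirms $x_1$.

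All messages of $G(x_0,P)$ from slots 0 and 1 are sent in $E$, except possibly the slot-1 messages of $B$, which $B$ can compute. Since $r=1$, Lemma 7.1 applies with $S=\emptyset$. This proves Theorem 4.1. ∎

## 8 A possibility result: the proof of Theorem 5.1

### 8.1 The formal specification

Views are numbered $1,2,\dots$. The leader $\mathrm{lead}(v)$ rotates through the validators, starting from $L$. Ties between transactions are broken by a fixed order. We make no attempt to keep messages small.

**Messages.** All messages are signed. The following definitions are recursive in $v$, and malformed messages are ignored.

- A *proposal* for $(x,v)$ is signed by $\mathrm{lead}(v)$. It contains $x$ and one summary (defined below) for each earlier view. If any of these summaries has a value other than $\bot$, then $x$ must be the value of the last such summary.
- A *stage 1 vote* for $(x,v)$ contains a proposal for $(x,v)$.
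- A *stage 2 vote* for $(x,v)$ contains stage 1 votes for $(x,v)$ by at least $q$ validators. It is *strong* if it contains such votes by at least $n-p$ validators.
- A *stage 3 vote* for $(x,v)$ contains stage 2 votes for $(x,v)$ by $q$ validators.
- A *report* for $v$ is blank, weak or locked. A *weak* report names a transaction $x$ and contains a proposal for $(x,v)$. A *locked* report names $x$ and contains stage 1 votes for $(x,v)$ by $q$ validators. A *blank* report names nothing.

**Summaries.** A *summary* for $v$ consists of one report for $v$ from each of exactly $q$ validators. If these reports name more than one transaction, none of them may be signed by $\mathrm{lead}(v)$. The *value* of a summary is:

1. the least transaction named by a locked report, if there is a locked report;
2. otherwise, the most frequently named transaction, if any is named;
3. otherwise, $\bot$.

A summary is *split* if it has no locked report and names more than one transaction.

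**The confirmation rule.** A *commit* for $(x,v)$ is a set of votes for $(x,v)$ of one of three types:

- type 1: stage 1 votes by $n-p$ validators;
- type 2: strong stage 2 votes by $n-p$ validators;
- type 3: stage 3 votes by $q$ validators.

The $r$-stage protocol recognizes only types $\min\{r,3\}$ and 3, and "commit" will mean a recognized one. We let $\mathcal C(M)$ be the least transaction with a commit in $M$, or $\bot$ if there is none.

**The instructions.** A validator's *current view* is the least view for which it holds no summary. At each slot it first checks whether it has confirmed, and if so it sends nothing more. Otherwise it sends any transaction it has just been handed. Then, if it has not yet reported for its current view $v$, it takes these steps in order.

1. If it is $\mathrm{lead}(v)$, has not proposed in $v$, and can form a proposal for $v$, it sends one.
2. If it has not voted in $v$ and holds a proposal for $v$, it sends a stage 1 vote for one such proposal.
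3. If it has voted for $(x,v)$ and holds stage 1 votes for $(x,v)$ by at least $q$ validators, it sends a stage 2 vote containing all of them. This step may repeat.
4. If it has voted for $(x,v)$ and can form a stage 3 vote for $(x,v)$, it sends one.
5. If it entered $v$ five slots ago, it sends a report for $v$. The report is locked if it has cast a stage 2 vote in $v$, weak if it has voted in $v$ but cast no stage 2 vote, and blank otherwise. A non-blank report names the transaction it voted for.

**Certificates of guilt.** A *certificate of guilt* against $j$ is a pair of messages signed by $j$, of one of these forms:

- (a) two proposals, or two stage 1 votes, for the same view and different transactions;
- (b) a stage 1 vote for $(x,v)$ and a report for $v$ that does not name $x$;
- (c) a stage 2 vote in view $v$ and a report for $v$ that is not locked.

An honest validator never signs such a pair. It proposes at most once per view, votes for one transaction per view, and casts no vote in a view after reporting for it. Write $g(X)$ for the number of validators against whom a set $X$ includes a certificate of guilt. With at most $a$ Byzantine validators, $g(\mathcal M^*)\le a$.

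**Settlement.** At every slot, a validator slashes each unsettled deposit against whose owner it holds a certificate of guilt. At $2\Delta^*$ slots after confirming, it does this once more and releases the rest. This gives liquidity and no collateral damage.

### 8.2 Establishing speed and liveness

**Lemma 8.1.** *Tally has $r$ stages and is live with $T=7f+14$.*

*Proof.* In $G(x,P)$, the leader proposes at slot 0. The $n-p$ honest validators send stage 1 votes at slot 1. Unless they have already confirmed, they send strong stage 2 votes at slot 2 and stage 3 votes at slot 3. So they confirm by slot $\min\{r,3\}+1$.

For liveness, suppose at most $f$ validators are Byzantine and an honest validator is handed a transaction at $t$. Put $s_0=\max\{t,\mathrm{GST}\}+1$. If one honest validator confirms at a slot $s$, all do by $\max\{s,\mathrm{GST}\}+1$. It therefore suffices to show that one confirms by $s_0+7(f+1)+5$. Suppose none does. Then all hold a transaction by $s_0$.

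Reports for $v$ from any $q$ honest validators form a summary. Indeed, if $\mathrm{lead}(v)$ is honest they name at most one transaction, and otherwise none of them is the leader's.

Suppose an honest validator is in a view $\ge v$ at a slot $s\ge\mathrm{GST}$. Then all are by $s+1$. By $s+6$, either one of them has passed $v$ or all have reported for $v$. In both cases, all have passed $v$ by $s+7$.

Let $w$ be the highest honest view at $s_0$, and choose $v\in[w+1,w+f+1]$ with an honest leader. Let $s$ be the first slot at which an honest validator is in a view $\ge v$. Then $s_0<s\le s_0+7(f+1)$.

Every summary includes an honest report, and no honest report for $v$ is sent before $s+5$. So all honest validators are in view $v$ from $s+1$ through $s+5$. The leader proposes by $s+1$. All honest validators cast their three stages of votes by $s+2$, $s+3$ and $s+4$. They confirm by $s+5$, a contradiction. ∎

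### 8.3 Counting certificates of guilt

The next three lemmas hold for any closed set $X$ of messages, with any number of Byzantine validators. The first traces a conflict back to a single summary, in the manner of [14].

**Lemma 8.2.** *If $X$ includes a proposal for $(x',v')$ with $v'>v$ and $x'\ne x$, then $X$ includes a summary for $v$ whose value is not $x$.*

*Proof.* Among all such proposals, take one with $v'$ least. Suppose that its summary for $v$ has value $x$. Then $x'$ is the value of its summary for some view $w$ with $v<w<v'$. That summary has a report naming $x'$, which contains a proposal for $(x',w)$. This contradicts the choice of $v'$. ∎

**Lemma 8.3.** *Let $R\subseteq X$ be a summary for $v$ whose value is not $x$.*

*(i) If $X$ includes stage 2 votes for $(x,v)$ by $q$ validators, then $g(X)\ge\kappa$.*

*(ii) If $X$ includes stage 1 votes for $(x,v)$ by $n-p$ validators, then $g(X)\ge\tau$. If moreover $R$ is not split, then $g(X)\ge\sigma$.*

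*Proof.* Suppose first that $R$ has a locked report. Then $X$ includes stage 1 votes by $q$ validators for $(y,v)$, where $y\ne x$ is the value of $R$. It also includes stage 1 votes for $(x,v)$, by $q$ validators in case (i) and by $n-p$ in case (ii). Form (a) convicts at least $2q-n=\kappa$ validators in case (i), and at least $q-p=\sigma\ge\tau$ in case (ii).

Now suppose that $R$ has no locked report. In case (i), at least $\kappa$ of the stage 2 voters have a report in $R$, and form (c) convicts them.

In case (ii), at least $\sigma$ of the stage 1 voters have a report in $R$. If $R$ is not split, then it does not name $x$, since otherwise its value would be $x$. Form (b) then convicts all of these voters.

If $R$ is split, another transaction is named at least as often as $x$, so at most $\lfloor q/2\rfloor$ reports name $x$. Form (b) convicts at least

$$\sigma-\lfloor q/2\rfloor=\lceil q/2\rceil-p=\tau-1$$

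validators. None of them is $\mathrm{lead}(v)$, who has no report in a split summary. Finally, $R$ contains view-$v$ proposals for two transactions, so form (a) convicts the leader as well. ∎

A *conflicting pair* $(K,K')$ consists of a commit $K$ for $(x,v)$ and a commit $K'$ for $(x',v')$, with $x\ne x'$. We order the pair so that $v\le v'$, and so that the type of $K$ is at most that of $K'$ when $v=v'$.

**Lemma 8.4.** *Suppose $X$ includes a conflicting pair $(K,K')$. Then $g(X)\ge\tau$ if $K$ has type 1, and $g(X)\ge\kappa$ otherwise.*

*Proof.* The closure of any commit includes stage 1 votes for its transaction and view by $q$ validators, and by $n-p$ validators if it has type 1. If $v=v'$, form (a) therefore convicts at least $\kappa$ validators, and at least $\sigma\ge\tau$ if $K$ has type 1.

If $v<v'$, then $K'$ contains a proposal for $(x',v')$, and Lemma 8.2 supplies a summary for $v$ whose value is not $x$. Apply Lemma 8.3(ii) if $K$ has type 1, and Lemma 8.3(i) otherwise. ∎

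### 8.4 Establishing the attack cost

Call a message *exposed* if some honest validator holds it no later than the slot at which that validator confirms. For a validator that never confirms, every message it ever holds counts. The set $\Pi$ of exposed messages is closed.

**Lemma 8.5.** *The cost of a timely execution is at least $g(\Pi)$.*

*Proof.* If no honest validator confirms, then nothing is released, and every certificate of guilt in $\Pi$ eventually reaches everyone.

Otherwise let $t_0$ be the first slot at which an honest validator confirms. Its commit reaches everyone by $t_0+\Delta^*$, so all honest validators confirm by then. Each exposed proposal, vote or report is therefore held by all of them by $t_0+2\Delta^*$. No deposit is released before that slot, and within a slot slashing comes first. ∎

Now consider a timely execution with a fork and at most $a$ Byzantine validators. We find an available row whose entry is at most $g(\Pi)$. If row 2 or row 5 is available, we are done. So assume that $a<q$, and that $a<\sigma$ if $r=1$.

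Let $(K,K')$ be a conflicting pair in $\mathcal M^*$, with notation as above. Since $a<q$, every commit has an honest signer, who held the contents of its vote before confirming. Consequently, for the transaction and view of a commit, $\Pi$ includes:

- a proposal, whatever the type;
- stage 1 votes by $n-p$ validators, if the type is 2;
- stage 2 votes by $q$ validators, if the type is 3.

In particular, if $v<v'$, Lemma 8.2 gives a summary $R\subseteq\Pi$ for $v$ whose value is not $x$. Note also that $g(\Pi)\ge\kappa$ finishes the argument, because it implies $a\ge\kappa$ and so makes row 1 available.

**Case 1: $K$ has type 2 or 3, and $v=v'$.** Then $K'$ also has type 2 or 3. So $\Pi$ includes stage 1 votes by $q$ validators for each of $(x,v)$ and $(x',v)$, and $g(\Pi)\ge\kappa$.

**Case 2: $K$ has type 3, and $v<v'$.** Lemma 8.3(i) gives $g(\Pi)\ge\kappa$.

**Case 3: $K$ has type 2, and $v<v'$.** Here $r=2$. If $R$ is not split, Lemma 8.3(ii) gives $g(\Pi)\ge\sigma\ge\kappa$.

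If $R$ is split, the same lemma gives $g(\Pi)\ge\tau$, and we must check that row 3 is available. At least $\sigma$ of the $n-p$ signers of $K$ have a report in $R$. These reports are not locked, so their signers are Byzantine. The leader of $v$ is not among them, and it is Byzantine too. Hence $a\ge\sigma+1$.

**Case 4: $K$ has type 1.** Here $r=1$. Lemma 8.4, applied to $\mathcal M^*$, gives $a\ge\tau$, so row 4 is available. It remains to convict one validator from $\Pi$.

If $v=v'$, then $\Pi$ includes conflicting proposals by $\mathrm{lead}(v)$. If $v<v'$, then at least $\sigma>a$ signers of $K$ have a report in $R$. One of them is honest, and its report names $x$. The value of $R$ is thus neither $\bot$ nor $x$, so $R$ also names another transaction. Again $\Pi$ includes conflicting proposals by $\mathrm{lead}(v)$.

In every case, Lemma 8.5 shows that the cost is at least $c(r,a)$. In particular, no fork occurs if no row is available. Theorem 4.1 gives equality.

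### 8.5 Completing the proof: agreeing on the settlement

So far, honest validators may disagree about a culprit whose guilt emerges late. Following [3], we remove this disagreement with the protocol of Dolev and Strong [7]. Given signatures and a delay bound $\Delta^*$, it lets a sender broadcast in $n\Delta^*$ slots against any number of Byzantine validators. All honest validators output the same value, which is the sender's input if the sender is honest.

Replace the settlement rule by consecutive *audits* of length $n\Delta^*$, run alongside the protocol and continuing after confirmation. At the start of audit $k$, each validator broadcasts all proposals, votes and reports that it holds. Let $U_k$ be the closure of the union of the outputs.

At the end of audit $k$, each validator slashes everyone convicted by $U_k$. If $U_{k-1}$ includes a commit, it also releases all remaining deposits, adopts $\mathcal C(U_k)$ as the post-slashing decision, and stops.

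In a timely execution, the sets $U_k$ are common to all honest validators, and hence so are all these actions. If an honest validator confirms at $t$, its commit enters the next audit, so settlement is complete by $t+3n\Delta^*$.

If $U_{k-1}$ includes a commit, then all honest validators have confirmed by the start of audit $k$. So $U_k$ includes every certificate of guilt in $\Pi$. If no audit ever includes a commit, then nothing is released, and each such certificate appears in some audit. Lemma 8.5 thus remains true, and Theorem 5.1 follows. ∎

### 8.6 Changing validator sets

To obtain a blockchain, let blocks play the role of transactions. Each chain $z$ of blocks determines an ordered committee $V(z)$ of $n$ deposits. Along any chain, a deposit that has left the committee does not return. Restaking creates a new deposit.

The committee $V(z)$ runs an instance $I(z)$ of Section 8.1, with messages tagged by $z$, to choose the next block. A set of messages *certifies* a chain if, for each block, it includes a commit in the instance of the preceding prefix. An honest member joins $I(z)$ when it holds a set certifying $z$, and stays active until it has settled that instance.

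A deposit is *paid out along $z$* only if it has served and left the committee along $z$. In addition, for each instance along $z$ in which it served, $q$ members must have signed that they released it.

**Proposition 8.6.** *Consider a timely execution in which every chain certified by $\mathcal M^*$ has a committee with at most $a<q$ Byzantine members. If two incompatible chains are certified, then $c(r,a)$ is finite, and at least $c(r,a)$ Byzantine deposits are never paid out along any certified chain.*

*Proof.* Let $z$ be a shortest certified chain with two certified one-block extensions. Every certified chain is a prefix or an extension of $z$, and $I(z)$ has a fork.

Sections 8.3 and 8.4 do not use a common starting time. In Lemma 8.5, the first honest member to confirm also holds a certification of $z$, so all honest members join and confirm within $\Delta^*$ of it.

Hence at least $c(r,a)$ deposits in $V(z)$ are slashed by every honest member of $V(z)$. They never obtain $q$ releases in $I(z)$, so they are not paid out along an extension of $z$. Along a prefix of $z$, they have not yet left the committee. ∎

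If each committee has at most $f$ Byzantine members, the liveness argument of Lemma 8.1 applies to each instance once its honest members have joined.

## 9 Open forks: the proof of Theorem 5.2

**Tally attains the bound.** In an open fork, the commits on which two honest validators confirm are themselves exposed. So $\Pi$ includes a conflicting pair. Type 1 occurs only when $r=1$, and Lemmas 8.4 and 8.5 show that the cost is at least $\mu_r$.

**No protocol does better.** If $\mu_r=\kappa$, the open fork constructed for row 1 suffices. Otherwise $r=1$ and $\mu_1=\tau\le a$. Consider the execution $E_0$ of Section 7.2.

If every member of $A_0$ confirms $x_0$ and every member of $A_1$ confirms $x_1$, then $E_1$ has an open fork. Its cost is at most 1.

Otherwise, for some $i$, a member of $A_i$ confirms a transaction $y\ne x_i$. Construct $E_2$ with this $i$ and $y$. That member is honest in $E_2$ and confirms $y$. The set $W$ is nonempty because $f\ge2$. Its members cannot distinguish $E_2$ from $G_i$ through slot 2, so they confirm $x_i$. This is an open fork with at most $\tau$ Byzantine validators, and so its cost is at most $\tau$. ∎
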